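\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title{Optimal Inapproximability of Unconstrained Feature Models with $d\ll K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The unconstrained feature model with cross-entropy loss has no spurious local minima when the feature dimension $d$ is at least the number of classes $K$. We show that for fixed $d$ and large $K$ it is as hard to approximate as possible, once the labels may differ from one-hot vectors by a vanishing amount. For every $\eps>0$ and every constant $D\ge 12$, it is NP-hard to tell whether twelve dimensions achieve objective value at most $\eps\log K$, or every model in dimension $D$ has loss at least $(1-\eps)\log K$. Uniform guessing has loss $\log K$, so this gap is optimal, and no constant amount of overparameterization closes it. We also show that exact minimization with general labels is NP-hard already at $d=K-2$, the first dimension in which the rank constraint matters.
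\end{abstract}

\section{Introduction}

Suppose that $N$ inputs are to be sorted into $K$ classes. The $i$-th input has a last-layer feature $\bm{h}_i\in\R^d$ and a label $\bm{y}_i\in\R^K$, which is a probability vector. We collect these vectors as the columns of $\bm{H}\in\R^{d\times N}$ and of the \emph{label matrix} $\bm{Y}\in\R^{K\times N}$. For a classifier $\bm{W}\in\R^{K\times d}$ and a bias $\bm{b}\in\R^K$, the cross-entropy loss is
\begin{equation}\label{eq:loss}
g(\bm{W},\bm{H},\bm{b})=\frac1N\sum_{i=1}^N\mathcal{L}_{CE}(\bm{W}\bm{h}_i+\bm{b},\bm{y}_i),
\qquad
\mathcal{L}_{CE}(\bm{z},\bm{y})=\log\sum_{l=1}^Ke^{z_l}-\bm{y}^\top\bm{z}.
\end{equation}
The unconstrained feature model treats the features as free variables:
\begin{equation}\label{eq:model}
\opt_d(\bm{Y})=\inf_{\bm{W},\bm{H},\bm{b}}\ g(\bm{W},\bm{H},\bm{b})
+\frac{\lambda_{\bm{W}}}{2}\|\bm{W}\|_F^2+\frac{\lambda_{\bm{H}}}{2}\|\bm{H}\|_F^2+\frac{\lambda_{\bm{b}}}{2}\|\bm{b}\|_2^2,
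\end{equation}
where $\lambda_{\bm{W}},\lambda_{\bm{H}},\lambda_{\bm{b}}\ge0$. With one-hot labels this is the standard model of neural collapse \cite{MPP,PHD,Zhu}. Other labels arise from label smoothing, and whenever one input occurs with several classes. The latter is the rule in next-token prediction, where \eqref{eq:model} is studied in \cite{Zhao}. Without bias, \eqref{eq:loss} is also the full-softmax objective of word embeddings \cite{Mikolov}.

Gu and Shen \cite{GS} proved that \eqref{eq:model} has the strict saddle property and no spurious local minima when $d=K$, and that the same holds for the mean squared error. This completed the results of \cite{Zhou,Zhu} for $d>K$. Their cross-entropy argument is written for one-hot labels, but it needs only that the loss is convex in the logits and that the columns of its gradient sum to zero, so it covers every label matrix. The practical aim behind that work is to lower $d$ while keeping the problem efficiently solvable. One would hope that it suffices to take $d$ somewhat larger than the dimension in which a good solution exists. Our main result shows that this hope fails in the strongest quantitative sense.

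\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$ and an integer $j\ge1$. Put $d=4j+8$ and fix any integer $D\ge d$. There is a constant $c>0$ with the following property. Given a symmetric label matrix $\bm{Y}\in\mathbb{Q}^{K\times K}$ whose diagonal entries are at least $1-K^{-c}$, it is NP-hard to distinguish between the following two cases.
\begin{enumerate}
\item $\opt_d(\bm{Y})\le\eps\log K$ for all $\lambda_{\bm{W}},\lambda_{\bm{H}}\in[0,K^{-1-2/j}]$ and all $\lambda_{\bm{b}}\ge0$.
\item Every $(\bm{W},\bm{H},\bm{b})$ with feature dimension $D$ satisfies $g(\bm{W},\bm{H},\bm{b})\ge(1-\eps)\log K$.
\end{enumerate}
\end{theorem}

The second result is elementary and locates the dimension at which exact minimization becomes hard. Let $\Ent(\bm{Y})$ be the average entropy of the columns of $\bm{Y}$. It is a lower bound for $g$ in every dimension.

\begin{theorem}\label{thm:exact}
Let $\lambda_{\bm{W}}=\lambda_{\bm{H}}=\lambda_{\bm{b}}=0$. Let $d=K-2$, or let $d=\lfloor K^\gamma\rfloor$ for a fixed rational $\gamma\in(0,1)$. Given a label matrix $\bm{Y}\in\mathbb{Q}^{K\times N}$, it is NP-hard to distinguish between the following two cases.
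\begin{enumerate}
\item $\opt_d(\bm{Y})=\Ent(\bm{Y})$.
\item $\opt_d(\bm{Y})\ge\Ent(\bm{Y})+1/(512K^4N)$.
\end{enumerate}
\end{theorem}

For $d\ge K-1$, centering the rows of $\bm{W}$ makes the rank constraint void, and \eqref{eq:model} is equivalent to a convex problem with a nuclear norm penalty; see \cite{HL,Zhu}. Thus $K-2$ cannot be increased in Theorem \ref{thm:exact}.

Take $j=1$ in Theorem \ref{thm:main}. Unless $\mathrm{P}=\mathrm{NP}$, for every fixed $d\ge12$ the optimal perplexity $e^{g}$ cannot be approximated in polynomial time within a factor $K^{1-\eps}$, although the zero solution is within a factor $K$. The obstruction applies to every polynomial-time method, including those that escape saddle points, and it persists when the method may use any larger constant dimension. It also separates the two losses that behave alike at $d=K$. With the bias absent or unpenalized, the mean squared error model is solved for all $\bm{Y}$ and all $d$ by one singular value decomposition.

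The hard instances are close to the classical setting of neural collapse. All classes are equally frequent, and $\bm{Y}$ is the empirical label matrix of at most $K^3$ examples, of which a fraction at most $K^{-c}$ is mislabelled. Without those mistakes, a regular polygon in dimension two drives the loss to zero. The restriction on the weight decay is nearly necessary when $j$ is large. Indeed, convexity gives $g\ge\log K-\|\bm{WH}\|_*/K$ for every symmetric label matrix, so the zero solution is optimal when $\sqrt{\lambda_{\bm{W}}\lambda_{\bm{H}}}\ge1/K$. Some restriction on $D$ is also necessary, since a suitably scaled binary encoding of the classes in dimension $\lceil\log_2K\rceil$ has loss $o(1)$ on these nearly one-hot labels. For general labels and $d$ polynomial in $K$ we prove only the small gap of Theorem \ref{thm:exact}, and we leave open whether a large gap holds there.

Earlier work on $d<K-1$ describes optimal configurations for balanced one-hot labels on the sphere \cite{Alcala,Jiang,LS}. The rank limitation for general labels is known as the softmax bottleneck \cite{Yang}, and Godey and Artzi \cite{GA} argue that it hampers optimization as well as expressivity. We are not aware of an earlier inapproximability result for \eqref{eq:model}. The closest hardness results concern weighted low-rank approximation \cite{GG} and matrix completion. Peeters \cite{Peeters} encoded graph coloring in a rank constraint. The large rank gaps over the reals in \cite{CH,HMRW} also come from coloring. They require the completed matrix to be bounded or positive semidefinite, and those of \cite{HMRW} rest on a coloring conjecture. In \eqref{eq:model} every entry of $\bm{Y}$ is given, and the logits are subject to neither requirement.

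Our proof starts from the 2-to-1 games theorem \cite{BKS,DKKMS,KMS} and uses the graph of Dinur, Mossel and Regev \cite{DMR}. It has two new steps. The first is Proposition \ref{prop:graph}, a matrix-valued strengthening of the hardness of coloring almost $4$-colorable graphs that needs no bound on the matrices. The second replaces each vertex by a large group of classes and leaks a little label mass to the adjacent groups. Telling apart the classes of one group in constant dimension requires logits with a very large range, and the leaked mass forbids such a range on the adjacent groups. A coloring reconciles the two demands. Proposition \ref{prop:graph} shows that in the negative case nothing does.

\section{Notation}

Bold letters stand for vectors and matrices, and $[n]=\{1,\ldots,n\}$. We write $\bm{e}_k$ for a standard basis vector, $\bm{1}$ for the all-ones vector, $\bm{1}_S$ for the indicator vector of $S$, and $\bm{w}^l$ for the $l$-th row of $\bm{W}$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The relation $\bm{A}\preceq\bm{B}$ means that $\bm{B}-\bm{A}$ is positive semidefinite. Logarithms are natural. The softmax of $\bm{W}\bm{h}_i+\bm{b}$ is $\bm{p}_i=(p_{li})_{l\in[K]}$, so the loss of the $i$-th input is
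\[
g_i=-\sum_{l=1}^Ky_{li}\log p_{li}.
\]
Graphs are undirected and may have loops. Adjacency is written $x\sim x'$.

A \emph{2-to-1 game} consists of a bipartite multigraph with sides $U$ and $V$, a rational probability distribution on its edges, and for each edge $e=(u,v)$ a map $\pi_e:[2R]\to[R]$ whose fibers all have two elements. A labeling $\sigma$ maps $U$ to $[R]$ and $V$ to $[2R]$. It \emph{satisfies} $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The \emph{value} of the game is the largest probability, over all labelings, that a random edge is satisfied.

Finite product spaces carry the uniform measure. A function $F$ on such a space has the orthogonal Efron--Stein decomposition $F=\sum_IF_I$, indexed by sets of coordinates. Its low-degree influences are
\[
\Inf_i^{\le s}(F)=\sum_{I\ni i,\ |I|\le s}\E F_I^2 .
\]
This is the squared norm of an orthogonal projection of $F$. Hence it is convex in $F$, and its square root is $1$-Lipschitz in $L^2$. If $F$ takes values in $[0,1]$, each of these influences is at most $1$, and their sum over $i$ is at most $s$.

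\section{Proof of Theorem \ref{thm:main}}

We begin with three published results. The first is the 2-to-1 games theorem with imperfect completeness.

\begin{lemma}[\cite{BKS,DKKMS,KMS}]\label{lem:2to1}
For every $\zeta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{lemma}

Let $\Omega=[4]^2$. Call two elements of $\Omega$ \emph{disjoint} if they have no entry in common. Following \cite{DMR}, define a symmetric matrix $\bm{T}$ indexed by $\Omega$ as follows. Its entry is $0$ on pairs that are not disjoint. On a disjoint pair it is $1/12$, $1/8$ or $3/8$, according as two, one or none of the two elements have the form $(a,a)$. The rows sum to one, and the support graph is connected and contains a triangle. So the eigenvalue $1$ is simple, and all other eigenvalues have modulus less than one. The noise stability theorem of Dinur, Mossel and Regev applies to such matrices and gives the following.

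\begin{lemma}[\cite{DMR}]\label{lem:dmr}
For every $\delta>0$ there are an integer $s\ge1$ and $\tau>0$, independent of $R$, such that the following holds. If $F,G:\Omega^R\to[0,1]$ have means at least $\delta$ and $\E[G\cdot\bm{T}^{\otimes R}F]=0$, then $\Inf_i^{\le s}(F)\ge\tau$ for some $i\in[R]$.
\end{lemma}

\begin{lemma}[\cite{Dudley}]\label{lem:vc}
If $P$ ranges over a real vector space of functions of dimension at most $\kappa$, the sets $\{P\ge0\}$ form a family of VC dimension at most $\kappa$. For every family of VC dimension at most $\kappa$, every probability measure and every $\rho>0$, the set of indicator functions of the family contains a $\rho$-net in $L^2$ whose size is bounded in terms of $\kappa$ and $\rho$ only.
\end{lemma}

We need a stronger form of Lemma \ref{lem:2to1}. It follows from the sampling argument of Khot and Regev \cite{KR}, which we include.

\begin{lemma}\label{lem:strong}
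For every $\nu\in(0,1/2)$ there are $R$ and $m$ with the following property. Given a 2-to-1 game with the uniform edge distribution, in which every vertex of $V$ has degree $m$, it is NP-hard to distinguish between the following two cases.
\begin{enumerate}
\item Some labeling satisfies all edges at each of at least $(1-\nu)|V|$ vertices of $V$.
\item The value is at most $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=\lceil2/\nu\rceil$ and $\zeta=\nu/(2m^2+2)$, and take a game from Lemma \ref{lem:2to1}. Draw $v$ from the marginal of the edge distribution, and then draw edges $e_1,\ldots,e_m$ at $v$ independently from the conditional distribution. There are polynomially many tuples $(v,e_1,\ldots,e_m)$. By rounding their probabilities, we compute a list of polynomial length whose uniform distribution is within total variation distance $\zeta$ of this law. The new game keeps $U$ and has one vertex for each entry of the list, joined to $U$ by copies of $e_1,\ldots,e_m$.

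A labeling of value at least $1-\zeta$ satisfies all $m$ edges for a fraction at least $1-(m+1)\zeta\ge1-\nu$ of the entries.

Now suppose that the original value is at most $\zeta$, and fix a labeling of $U$. Label each original $v$ by drawing $e_1$ and choosing at random one of the two labels that satisfy it. This satisfies an independent edge $e_2$ with overall probability at most $\zeta$. Hence the probability that some label satisfies both $e_1$ and $e_2$ is at most $2\zeta$. By a union bound, outside a fraction $(m^2+1)\zeta$ of the entries, no label satisfies two of the $m$ edges. So the new value is at most $1/m+(m^2+1)\zeta\le\nu$.
\end{proof}

Given such a game, we form the graph $\Gamma$ of \cite{DMR}. Its vertex set is $X=V\times[4]^{2R}$. For an edge $e$ and $\omega\in[4]^{2R}$, define $\omega^e\in\Omega^R$ by
\[
\omega^e_i=(\omega_\ell,\omega_{\ell'}),\qquad\text{where }\pi_e^{-1}(i)=\{\ell,\ell'\}\text{ and }\ell<\ell'.
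\]
The map $\omega\mapsto\omega^e$ is a bijection. We join $(v,\omega)$ and $(v',\psi)$ if there are edges $e=(u,v)$ and $e'=(u,v')$ such that $\omega^e_i$ and $\psi^{e'}_i$ are disjoint for every $i\in[R]$.

Let $(u,x)$ be the random pair obtained by choosing an edge $e=(u,v)$ and a point $\omega$ uniformly and independently, and setting $x=(v,\omega)$. Then $x$ is uniform on $X$. Write $\mu_u$ for its conditional law given $u$.

The next lemma says that large sets are hit by almost every neighborhood. The set may depend on $u$. The usual decoding of influences does not allow this, and the VC dimension is what makes it possible.

\begin{lemma}\label{lem:hit}
For every integer $\kappa\ge1$ and every $\delta>0$ there is $\nu>0$, independent of $R$, such that the following holds for games of value at most $\nu$. Let $\mathcal{F}$ be a family of subsets of $X$ of VC dimension at most $\kappa$. For each $u$, let $S_u\in\mathcal{F}$ satisfy $\mu_u(S_u)\ge\delta$. Then
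\[
\Prob\left(x\text{ has no neighbor in }S_u\right)\le\delta .
\]
\end{lemma}

\begin{proof}
Take $s$ and $\tau$ from Lemma \ref{lem:dmr} applied with $\delta/2$. For $S\in\mathcal{F}$ and $v\in V$, let $f_{S,v}$ be the indicator of $\{\omega:(v,\omega)\in S\}$. Define
\[
\Lambda_v=\left\{\ell\in[2R]:\ \Inf_\ell^{\le2s}(f_{S,v})\ge\tau/4\text{ for some }S\in\mathcal{F}\right\}.
\]
By Lemma \ref{lem:vc}, the set $\{f_{S,v}:S\in\mathcal{F}\}$ contains a $(\sqrt\tau/4)$-net of size bounded in terms of $\kappa$ and $\tau$. Each $\ell\in\Lambda_v$ has influence at least $\tau/16$ on some function of the net, and each function of the net has at most $32s/\tau$ such coordinates. Therefore
\begin{equation}\label{eq:list}
|\Lambda_v|\le L
\end{equation}
for a constant $L\ge1$ that depends only on $\kappa$ and $\delta$.

For $e=(u,v)$, define $f_e:\Omega^R\to\{0,1\}$ by $f_e(\omega^e)=f_{S_u,v}(\omega)$. Let $F_u$ be the average of $f_e$ over the edges at $u$, so that $\E F_u=\mu_u(S_u)\ge\delta$. Let $G_u$ be the indicator of the zero set of $\bm{T}^{\otimes R}F_u$. Since $\bm{T}$ is supported on disjoint pairs, $G_u(\omega^e)=0$ implies that $(v,\omega)$ has a neighbor in $S_u$. Call $u$ \emph{bad} if $\E G_u\ge\delta/2$. Given $u$, the point $\omega^e$ is uniform, so
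\begin{equation}\label{eq:bad}
\Prob\left(x\text{ has no neighbor in }S_u\right)\le\frac\delta2+\Prob(u\text{ is bad}).
\end{equation}

For a bad $u$, Lemma \ref{lem:dmr} gives a coordinate $i_u$ with $\Inf_{i_u}^{\le s}(F_u)\ge\tau$. By convexity, a fraction at least $\tau/2$ of the edges $e=(u,v)$ at $u$ satisfy $\Inf_{i_u}^{\le s}(f_e)\ge\tau/2$. The Efron--Stein component of $f_{S_u,v}$ indexed by $J\subseteq[2R]$ is part of the component of $f_e$ indexed by $\pi_e(J)$, and $|J|\le2|\pi_e(J)|$. Thus
\[
\Inf_{i_u}^{\le s}(f_e)\le\sum_{\ell\in\pi_e^{-1}(i_u)}\Inf_\ell^{\le2s}(f_{S_u,v}),
\]
and for each of these edges $\Lambda_v$ meets $\pi_e^{-1}(i_u)$.

Label each bad $u$ by $i_u$, label each $v$ with $\Lambda_v\neq\emptyset$ by a random element of $\Lambda_v$, and label the other vertices arbitrarily. By \eqref{eq:list}, the expected fraction of satisfied edges is at least $\Prob(u\text{ is bad})\,\tau/(2L)$. With $\nu=\delta\tau/(4L)$ we get $\Prob(u\text{ is bad})\le\delta/2$, and \eqref{eq:bad} completes the proof.
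\end{proof}

We will apply Lemma \ref{lem:hit} to matrices whose sizes and condition numbers are arbitrary. The next lemma finds a common scale for them. The matrix $\bm{M}$ is a scatter estimator in the sense of Maronna \cite{Maronna}, and its role resembles that of Forster's transformation \cite{Forster}. For positive definite $\bm{M},\bm{A}\in\R^{r\times r}$, put
\[
\bm{B}_{\bm{M}}(\bm{A})=\bm{I}-\bm{M}^{1/2}(\bm{M}+\bm{A})^{-1}\bm{M}^{1/2}.
\]
This matrix is obtained by applying $a\mapsto a/(1+a)$ to the eigenvalues of $\bm{M}^{-1/2}\bm{A}\bm{M}^{-1/2}$. Hence
\begin{equation}\label{eq:B}
\bm{0}\preceq\bm{B}_{\bm{M}}(\bm{A})\preceq\bm{I},\qquad
\bm{B}_{\bm{M}}(\bm{A})\preceq\bm{M}^{-1/2}\bm{A}\bm{M}^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\bm{A}$ be a random positive definite $r\times r$ matrix with finitely many values, and let $\theta\in(0,1)$. There is a positive definite $\bm{M}$ such that, for every unit vector $\bm{z}$,
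\[
\Prob(\bm{A}\not\preceq\bm{M})\le2r\theta,\qquad
\Prob\left(\bm{z}^\top\bm{B}_{\bm{M}}(\bm{A})\bm{z}\ge\theta/2\right)\ge\theta/2 .
\]
\end{lemma}

\begin{proof}
Choose $a>0$ such that $\bm{A}\succeq a\bm{I}$ always. If $\bm{M}$ has eigenvalues $m_1,\ldots,m_r>0$, then
\[
\Psi(\bm{M}):=\E\log\det(\bm{M}+\bm{A})-(1-\theta)\log\det\bm{M}
\ge\sum_{i=1}^r\left(\log(m_i+a)-(1-\theta)\log m_i\right).
\]
Each summand is bounded below and tends to infinity as $m_i\to0$ or $m_i\to\infty$. So $\Psi$ has a positive definite minimizer $\bm{M}$. Its gradient vanishes there, which gives $\E(\bm{M}+\bm{A})^{-1}=(1-\theta)\bm{M}^{-1}$, that is,
\[
\E\bm{B}_{\bm{M}}(\bm{A})=\theta\bm{I}.
\]
If $\bm{A}\not\preceq\bm{M}$, then $\trace\bm{B}_{\bm{M}}(\bm{A})>1/2$, and Markov's inequality gives the first bound. The variable $\bm{z}^\top\bm{B}_{\bm{M}}(\bm{A})\bm{z}$ lies in $[0,1]$ and has mean $\theta$, which gives the second.
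\end{proof}

\begin{proposition}\label{prop:graph}
Fix an integer $r\ge1$ and $\eta\in(0,1/8)$, and put $C=16r/\eta$. Given a graph on $n$ vertices, it is NP-hard to distinguish between the following two cases.
\begin{enumerate}
\item An induced subgraph on at least $(1-\eta)n$ vertices has a proper $4$-coloring.
\item For every assignment of positive definite matrices $\bm{A}_x\in\R^{r\times r}$ to the vertices, at least $(1-\eta)n$ vertices $x$ satisfy
\begin{equation}\label{eq:dom}
\bm{A}_x\preceq C\sum_{x'\sim x}\bm{A}_{x'}.
\end{equation}
\end{enumerate}
\end{proposition}

For $r=1$ the second case implies that every independent set has at most $\eta n$ vertices, which is the known consequence of \cite{DMR} and Lemma \ref{lem:2to1}.

\begin{proof}
Put $\theta=\eta/(4r)$, and let $\mathcal{N}$ be a finite $(\theta/8)$-net in the unit sphere of $\R^r$. Set
\[
\kappa=\binom{r^2+r}{r},\qquad\delta=\min\left\{\frac\theta2,\frac{\eta}{2|\mathcal{N}|}\right\}.
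\]
Choose $\nu\le\eta$ small enough for Lemma \ref{lem:hit}. Take a game from Lemma \ref{lem:strong} and form $\Gamma$. Since $R$ is a constant, this takes polynomial time.

In the first case of Lemma \ref{lem:strong}, let $\sigma$ be the labeling. Give $(v,\omega)$ the color $\omega_{\sigma(v)}$ whenever all edges at $v$ are satisfied. Suppose that two colored vertices $(v,\omega)$ and $(v',\psi)$ are joined through $e=(u,v)$ and $e'=(u,v')$. Their colors are entries of the disjoint pairs $\omega^e_{\sigma(u)}$ and $\psi^{e'}_{\sigma(u)}$, so they differ.

In the second case, fix the matrices $\bm{A}_x$. Let $\mathcal{F}$ consist of the sets $\{x:P(\bm{A}_x)\ge0\}$, where $P$ is a polynomial of degree at most $r$ in the $r^2$ entries. By Lemma \ref{lem:vc}, its VC dimension is at most $\kappa$. For each $u$, apply Lemma \ref{lem:scale} to $\bm{A}_x$ with $x$ drawn from $\mu_u$, and call the resulting matrix $\bm{M}_u$. For $\bm{z}\in\mathcal{N}$, define
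\[
S_{u,\bm{z}}=\left\{x\in X:\ \bm{z}^\top\bm{B}_{\bm{M}_u}(\bm{A}_x)\bm{z}\ge\theta/2\right\}.
\]
Then $\mu_u(S_{u,\bm{z}})\ge\delta$. In terms of the adjugate, the condition defining this set is
\[
\left(1-\frac\theta2\right)\det(\bm{M}_u+\bm{A}_x)-\bm{z}^\top\bm{M}_u^{1/2}\adj(\bm{M}_u+\bm{A}_x)\bm{M}_u^{1/2}\bm{z}\ge0,
\]
so $S_{u,\bm{z}}\in\mathcal{F}$. Apply Lemma \ref{lem:hit} once for each $\bm{z}\in\mathcal{N}$. With probability at least $1-2r\theta-|\mathcal{N}|\delta\ge1-\eta$, the pair $(u,x)$ is such that $\bm{A}_x\preceq\bm{M}_u$ and $x$ has a neighbor in every $S_{u,\bm{z}}$.

Fix such a pair and a unit vector $\bm{z}'$. Choose $\bm{z}\in\mathcal{N}$ within distance $\theta/8$ of $\bm{z}'$, and a neighbor $x'\in S_{u,\bm{z}}$ of $x$. By \eqref{eq:B},
\[
\bm{z}'^\top\bm{M}_u^{-1/2}\bm{A}_{x'}\bm{M}_u^{-1/2}\bm{z}'
\ge\bm{z}'^\top\bm{B}_{\bm{M}_u}(\bm{A}_{x'})\bm{z}'
\ge\frac\theta2-2\|\bm{z}-\bm{z}'\|_2\ge\frac\theta4 .
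\]
Since $\bm{z}'$ is arbitrary,
\[
\sum_{x'\sim x}\bm{A}_{x'}\succeq\frac\theta4\bm{M}_u\succeq\frac\theta4\bm{A}_x .
\]
This is \eqref{eq:dom}, because $4/\theta=C$. As $x$ is uniform on $X$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $r=D+2$, $\eta=\eps/4$ and $\alpha=\lceil(5r+2)/\eta\rceil$. Take a graph from Proposition \ref{prop:graph}, with vertex set $X$ of size $n$. Both cases of the proposition are preserved by taking disjoint copies, so we may assume that $n$ is large in terms of $\eps$, $j$ and $D$. Set
\[
q=n^\alpha,\qquad Q=q^j,\qquad K=N=nQ.
\]
In particular $\log K=O(\log n)$. Classes and inputs are both indexed by $X\times[q]^j$. Let $\mathcal{G}_x=\{x\}\times[q]^j$ be the group of $x$, and let $\deg x\le n$ be the number of vertices adjacent to $x$. Define
\begin{equation}\label{eq:labels}
\bm{y}_k=\left(1-\frac{\deg x}{n^2}\right)\bm{e}_k+\frac1{n^2Q}\sum_{x'\sim x}\bm{1}_{\mathcal{G}_{x'}},\qquad k\in\mathcal{G}_x .
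\end{equation}
This is a symmetric label matrix that can be written down in polynomial time. Its entries are multiples of $1/(nK)$. Its diagonal entries are at least $1-1/n=1-K^{-c}$, where $c=1/(1+j\alpha)$.

\medskip
\emph{The first case.} Let $\chi$ be a proper $4$-coloring of at least $(1-\eta)n$ vertices. Take $\bm{b}=\bm{0}$. If $x$ is uncolored, all classifiers and features indexed by $\mathcal{G}_x$ are zero. If $x$ is colored and $k=(x,\bm{t})$, define vectors in $\R^4\otimes\R^{j+2}=\R^d$ by
\[
(\bm{w}^k)^\top=\bm{e}_{\chi(x)}\otimes\left(\bm{t},\ \frac{\|\bm{t}\|_2^2}{q},\ q\right),\qquad
\bm{h}_k=(\log K)\,\bm{e}_{\chi(x)}\otimes\left(2\bm{t},\ -q,\ \frac{1-\|\bm{t}\|_2^2}{q}\right).
\]
For $k=(x,\bm{t})$ and $l=(x',\bm{t}')$, this gives
\[
\bm{w}^l\bm{h}_k=
\begin{cases}
\left(1-\|\bm{t}-\bm{t}'\|_2^2\right)\log K,&\text{if $x$ and $x'$ have the same color},\\
0,&\text{otherwise}.
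\end{cases}
\]

Let $x$ be colored and $k\in\mathcal{G}_x$. At most $n$ logits of this input, including the $k$-th, equal $\log K$, and the others are nonpositive. The logits vanish on all groups adjacent to $x$. Hence
\[
g_k\le\log(nK+K)-\left(1-\frac1n\right)\log K=\log(n+1)+\frac{\log K}{n}\le2\eta\log K .
\]
If $x$ is uncolored, then $g_k=\log K$. Therefore $g\le3\eta\log K$.

Every classifier and feature has norm $O(q\log K)$. For $\lambda_{\bm{W}},\lambda_{\bm{H}}\le K^{-1-2/j}$, the penalty in \eqref{eq:model} is thus
\[
O\left(K^{-2/j}q^2\log^2K\right)=O\left(n^{-2/j}\log^2K\right),
\]
which is at most $\eta\log K$ for large $n$. So $\opt_d(\bm{Y})\le\eps\log K$.

\medskip
\emph{The second case.} Let $(\bm{W},\bm{H},\bm{b})$ be arbitrary with feature dimension $D$. Define vectors in $\R^r$ by
\[
\bm{a}_l=\left((\bm{w}^l)^\top,\ b_l,\ 1\right),\qquad
\bm{c}_k=\Big(-\bm{h}_k,\ -1,\ \log\sum_{l}e^{\bm{w}^l\bm{h}_k+b_l}\Big),
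\]
so that
\begin{equation}\label{eq:surprise}
\bm{a}_l^\top\bm{c}_k=-\log p_{lk}\ge0 .
\end{equation}
Choose $\xi>0$ with $n\xi\|\bm{c}_k\|_2\le1$ for all $k$. To each vertex $x$ attach the norm
\[
\|\bm{c}\|_{(x)}=\frac1Q\sum_{l\in\mathcal{G}_x}|\bm{a}_l^\top\bm{c}|+\xi\|\bm{c}\|_2,\qquad\bm{c}\in\R^r .
\]
By John's theorem \cite{John}, there is a positive definite $\bm{A}_x$ such that
\begin{equation}\label{eq:john}
\|\bm{c}\|_{(x)}^2\le\bm{c}^\top\bm{A}_x\bm{c}\le r\|\bm{c}\|_{(x)}^2\qquad\text{for all }\bm{c}\in\R^r.
\end{equation}
At least $(1-\eta)n$ vertices satisfy \eqref{eq:dom} for these matrices. Fix such a vertex $x$. Call $k\in\mathcal{G}_x$ \emph{fitted} if $g_k\le(1-\eta)\log K$. We show that at most $\eta Q$ indices in $\mathcal{G}_x$ are fitted.

Let $k$ be fitted. By \eqref{eq:surprise}, all terms of $g_k=\sum_ly_{lk}\bm{a}_l^\top\bm{c}_k$ are nonnegative. The first term of \eqref{eq:labels} therefore gives
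\begin{equation}\label{eq:own}
\bm{a}_k^\top\bm{c}_k\le\frac{g_k}{1-1/n}\le(1-\eta)\log K+1,
\end{equation}
and the second gives $\sum_{x'\sim x}\|\bm{c}_k\|_{(x')}\le n^2\log K+1$. Combining the latter bound with \eqref{eq:dom} and \eqref{eq:john}, we obtain
\begin{equation}\label{eq:range}
\bm{c}_k^\top\bm{A}_x\bm{c}_k\le Cr\sum_{x'\sim x}\|\bm{c}_k\|_{(x')}^2\le Cr\,(n^2\log K+1)^2\le n^6 .
\end{equation}

Let $\bm{\phi}_1,\ldots,\bm{\phi}_r$ be an orthonormal basis for the inner product defined by $\bm{A}_x$, and put $\beta_l=\sum_{i=1}^r|\bm{a}_l^\top\bm{\phi}_i|$. By \eqref{eq:john}, $\|\bm{\phi}_i\|_{(x)}\le1$, so the average of $\beta_l$ over $\mathcal{G}_x$ is at most $r$. Discard the indices $l\in\mathcal{G}_x$ with $\beta_l>n$. There are at most $rQ/n$ of them.

By \eqref{eq:range}, the coordinate vector of $\bm{c}_k$ in this basis lies in $[-n^3,n^3]^r$ for every fitted $k$. Divide this cube into $(2n^4)^r\le n^{5r}$ cubes of side $1/n$. Suppose that $k$ and $l$ are fitted, are not discarded, and have coordinate vectors in the same small cube. Then $|\bm{a}_l^\top(\bm{c}_k-\bm{c}_l)|\le\beta_l/n\le1$. By \eqref{eq:surprise}, and by \eqref{eq:own} applied to $l$,
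\[
p_{lk}\ge e^{-2}K^{\eta-1}.
\]
Since $\sum_lp_{lk}=1$, each small cube accounts for at most $e^2K^{1-\eta}$ such indices. As $K^\eta\ge n^{5r+2}$, the number of fitted indices in $\mathcal{G}_x$ is at most
\[
\frac{rQ}{n}+e^2n^{5r}K^{1-\eta}=Q\left(\frac rn+\frac{e^2n^{5r+1}}{K^\eta}\right)\le\frac{(r+e^2)Q}{n}\le\eta Q .
\]
Thus $g_k>(1-\eta)\log K$ for a fraction at least $(1-\eta)^2$ of all inputs, and
\[
g(\bm{W},\bm{H},\bm{b})\ge(1-\eta)^3\log K\ge(1-\eps)\log K . \qedhere
\]
\end{proof}

If we take $j=1$ and keep only the largest color class in the first case, we get a solution in dimension three with objective value at most $(3/4+\eps)\log K$. So for every fixed $d\ge3$ and every $\eps>0$, approximating the optimal perplexity within $K^{1/4-\eps}$ is NP-hard.

\section{Proof of Theorem \ref{thm:exact}}

We first show that classes can be added without changing the problem. Throughout this section the weight decay is zero.

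\begin{lemma}\label{lem:split}
Let $\bm{Y}'$ arise from $\bm{Y}$ by replacing one class with $m$ copies, each carrying a fraction $1/m$ of its label mass. Then $\opt_d(\bm{Y}')-\Ent(\bm{Y}')=\opt_d(\bm{Y})-\Ent(\bm{Y})$ for every $d$.
\end{lemma}

\begin{proof}
For fixed $\bm{H}$, the loss for $\bm{Y}'$ is convex in $(\bm{W},\bm{b})$ and invariant under permutations of the copies. So we may assume that all copies share one classifier and one bias. Such models correspond bijectively to models for $\bm{Y}$, by merging the copies and adding $\log m$ to their bias. The correspondence preserves each divergence $\KL(\bm{y}_i\|\bm{p}_i)$, and the average of these divergences is the loss minus the entropy.
\end{proof}

At $d=K-2$ the logits miss a direction, and we use the signs of that direction to encode a two-coloring. The idea is related to the proof by Klee, Ladner and Manber \cite{KLM} that it is hard to recognize sign patterns which force full rank.

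\begin{proof}[Proof of Theorem \ref{thm:exact}]
Given a nonempty family of three-element subsets of $[K]$, it is NP-hard to decide whether some $S\subseteq[K]$ splits all of them, meaning that each triple meets both $S$ and its complement \cite{Lovasz}. We may assume that $K$ is large. Take one input with label $\bm{1}/K$. For each triple $J$ and each $k\notin J$, take one input with label
\[
\bm{y}^{J,k}=\frac{\bm{1}_{[K]\setminus J}+\bm{e}_k}{K-2}.
\]
Let $d=K-2$.

Suppose that $S$ splits all triples. Put
\[
\bm{u}=\frac{\bm{1}_S}{|S|}-\frac{\bm{1}_{[K]\setminus S}}{K-|S|}.
\]
Let $\bm{b}=\bm{0}$, and let the columns of $\bm{W}$ span $\{\bm{1},\bm{u}\}^\perp$. The softmax ignores multiples of $\bm{1}$, so a suitable feature realizes the softmax of any vector orthogonal to $\bm{u}$. The zero vector gives the uniform label. For a pair $(J,k)$, choose $\bm{z}\perp\bm{u}$ that agrees with $(\log2)\bm{e}_k$ outside $J$. Since $\bm{u}$ takes both signs on $J$, there is also $\bm{v}\perp\bm{u}$ that is positive on $J$ and zero elsewhere. The softmax of $\bm{z}-t\bm{v}$ tends to $\bm{y}^{J,k}$ as $t\to\infty$. Hence $\opt_d(\bm{Y})=\Ent(\bm{Y})$.

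Now suppose that no set splits all triples, and that some $(\bm{W},\bm{H},\bm{b})$ has loss below $\Ent(\bm{Y})+1/(512K^4N)$. Then $\KL(\bm{y}_i\|\bm{p}_i)\le1/(512K^4)$ for every $i$, and Pinsker's inequality gives $\|\bm{p}_i-\bm{y}_i\|_1\le1/(16K^2)$. All nonzero label entries are at least $1/K$. Thus
\begin{equation}\label{eq:close}
\left|\log\frac{p_{li}}{y_{li}}\right|\le\frac1{8K}\quad\text{if }y_{li}>0,\qquad
(K-2)p_{li}\le1\quad\text{if }y_{li}=0 .
\end{equation}
Since $d=K-2$, there is $\bm{u}$ with $\bm{u}^\top\bm{W}=\bm{0}$, $\bm{u}^\top\bm{1}=0$ and $\|\bm{u}\|_1=2$. For every input $i$ and every $a>0$,
\begin{equation}\label{eq:missing}
\sum_{l=1}^Ku_l\log(a\,p_{li})=\bm{u}^\top\bm{b}.
\end{equation}
The set $\{l:u_l\ge0\}$ fails to split some triple $J$. After changing the sign of $\bm{u}$ if necessary, $\bm{u}$ is nonnegative on $J$. Its negative entries sum to $-1$, so some $k\notin J$ has $u_k\le-1/K$. Apply \eqref{eq:close} and \eqref{eq:missing} to the uniform label with $a=K$, and to $\bm{y}^{J,k}$ with $a=K-2$. This gives
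\[
-\frac1{4K}\le\bm{u}^\top\bm{b}\le u_k\log2+\frac1{4K}\le\frac{1/4-\log2}{K},
\]
which is impossible because $\log2>1/2$. The theorem follows for $d=K-2$.

Finally, keep this $d$ and use Lemma \ref{lem:split} to raise the number of classes to $K'=\lceil d^{1/\gamma}\rceil$. For large $d$ we have $K'\ge K$ and $\lfloor(K')^\gamma\rfloor=d$. The excess loss is unchanged, which proves the remaining assertion.
\end{proof}

\end{document}
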